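\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\overline{\Omega}}

\title{\LARGE\bf Reaching Equilibria of the Zero-Flux Fokker-Planck Equation\\ Without a Speed Margin: On Smooth Domains,\\ the Reversible Exceptions Are Radial Sawtooth Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a velocity field of magnitude at most $M$ can hold a diffusing swarm at a density $f$ in a smooth bounded domain with reflecting boundary. We ask whether every initial density can be brought exactly to $f$ in finite time under the same speed limit, even when holding $f$ takes full speed almost everywhere. We answer this question when $f$ is reversible, meaning that $|\nabla\log f|\le M$, and also when $f$ is $C^1$ on some open set. Such an equilibrium is reachable from all initial densities if and only if it is not orthogonal to any nonconstant Neumann eigenfunction of $\Delta\phi+M|\nabla\phi|=-\lambda\phi$. It is then also reachable from nearby densities in arbitrarily short time. Reversible exceptions exist only on intervals, balls and spherical shells, where they form two sequences of radial densities. On $(0,1)$ they are given by $f'/f=\pm M\sgn\sin(m\pi x)$, $m\ge1$. If the boundary is connected, no equilibrium that is $C^1$ up to the boundary is an exception. The proof is not constructive. It combines convex duality with a backward-in-time estimate for a viscous Hamilton-Jacobi equation.
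\end{abstract}

\section{INTRODUCTION}

A large swarm of identical noisy robots in a bounded region can be described by its density, which solves a Fokker-Planck equation with zero-flux boundary condition. The control is the velocity field that the robots follow. Deploying the swarm involves two tasks: bringing the density to a target, and keeping it there against diffusion. Since robots have a top speed, it is natural to ask whether the first task requires faster robots than the second.

Exact controllability of the Fokker-Planck equation, with no pointwise bound on the drift, was studied in \cite{blaquiere,daipra} on $\R^d$ and in \cite{porretta} on the torus. Elamvazhuthi, Kuiper and Berman \cite{EKB} treated the zero-flux problem on an interval. They noted that the field $f'/f$ stabilizes a positive target $f$ exponentially, and proved that a bounded field reaches it in finite time if $f\in W^{2,\infty}$. With Kawski, they extended this to positive Lipschitz targets on multi-dimensional domains \cite{EKKB}. In both works the bound on the steering field is an output of the construction and is not prescribed. Local results for localized controls and for scalar controls appear in \cite{duprez} and \cite{ACU}.

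For parabolic equations with a prescribed constraint on the control, the usual method is to wait until the state is near the target and then add a small correction \cite{LTZ,PZ}. This requires a margin between the control that holds the target and the boundary of the constraint set. For finite-dimensional linear systems, Brammer \cite{brammer} removed the margin: given the Kalman condition, the only obstructions are real adjoint eigenvectors with a sign property. In infinite dimensions, convex duality converts constrained reachability into observability-type inequalities \cite{PTZ}, which must then be proved for the system at hand.

Here we treat the zero-flux Fokker-Planck equation without a margin, on smooth bounded domains of any dimension. Theorem \ref{thm:main} gives a necessary and sufficient condition of Brammer's type for equilibria that are reversible or are $C^1$ on some open set. The holding field may be merely measurable and may have full speed almost everywhere. We then determine when the condition fails in two classes. Reversible exceptions occur only on intervals, balls and spherical shells, and Theorem \ref{thm:rev} lists them all. On a domain with connected boundary there are no exceptions in $C^1(\Ob)$ (Theorem \ref{thm:smooth}). For example, let $0<a<1$ and let $f$ be proportional to $e^{-M|x-a|}$ on $(0,1)$. Holding $f$ requires every robot to move at full speed. Nevertheless, $f$ can be reached exactly from every initial density if and only if $a\neq1/2$. To our knowledge these results are new even for $d=1$.

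The duality that we use is a form of the one in stochastic optimal transport \cite{MT,TT}. The main new step is an estimate of dual solutions backward in time (Lemma \ref{lem:harnack}). Its proof follows the familiar scheme of rescaling at a weighted maximum and applying a Liouville theorem \cite{GS,PQS}. The classification uses isoparametric hypersurfaces. We take this idea from Sakaguchi's study \cite{sakaguchi} of heat flows with time-invariant level surfaces, which continues work of Alessandrini \cite{alessandrini}. Unlike \cite{EKB,EKKB}, we obtain neither an explicit control law nor an explicit control time.

\section{PROBLEM FORMULATION}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded connected open set with $C^\infty$ boundary and outward unit normal $n$. Fix a speed limit $M>0$. A measurable vector field $v$ is \emph{admissible} if $|v|\le M$ almost everywhere, where $|\cdot|$ is the Euclidean norm. Each agent follows the reflected diffusion
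\[
dZ(t)=v(Z,t)\,dt+\sqrt2\,dW(t)-n(Z)\,dl(t),
\]
where $W$ is a Wiener process and $l$ is the boundary local time. The density of the swarm satisfies
\begin{equation}\label{eq:FP}
\begin{aligned}
&y_t=\Delta y-\nabla\cdot(vy) &&\text{in }\Omega\times(0,T),\\
&(\nabla y-vy)\cdot n=0 &&\text{on }\partial\Omega\times(0,T),\\
&y(\cdot,0)=y_0 &&\text{in }\Omega.
\end{aligned}
\end{equation}
By a \emph{density} we mean a nonnegative function in $L^2(\Omega)$ with integral $1$. For a density $y_0$, let $\mathcal R_T(y_0)$ be the set of states $y(\cdot,T)$ produced by admissible fields.

A density $f\in H^1(\Omega)$ is an \emph{equilibrium} if it is stationary for some admissible time-independent field $b$, that is,
\begin{equation}\label{eq:equil}
\int_\Omega(\nabla f-fb)\cdot\nabla\psi=0\qquad\text{for all }\psi\in H^1(\Omega).
\end{equation}
We call $b$ a \emph{holding field}. The equilibrium is \emph{reversible} if $|\nabla f|\le Mf$ almost everywhere. In that case we always take $b=\nabla\log f$, the stabilizing field used in \cite{EKB}. For $d=1$, \eqref{eq:equil} says that $f'=fb$, so every equilibrium is reversible.

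\begin{problem}\label{prob}
Given an equilibrium $f$, decide whether it is \emph{globally reachable}, that is, whether for every density $y_0$ there is $T>0$ with $f\in\mathcal R_T(y_0)$.
\end{problem}

We solve this problem under the following hypothesis.
\begin{itemize}
\item[(H)] The equilibrium $f$ is reversible, or it is $C^1$ on some nonempty open subset of $\Omega$.
\end{itemize}

\section{PRELIMINARIES AND NOTATION}

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $u(t)$ for $u(\cdot,t)$, and $\osc\psi=\max_{\Ob}\psi-\min_{\Ob}\psi$. The symbol $\nabla$ denotes the spatial gradient. The space $W^{2,1}_p$ consists of the functions with two space derivatives and one time derivative in $L^p$. Constants $C$ may depend on $\Omega$, $M$, $f$, $b$ and the fixed parameters of a statement, but never on the solution being estimated.

A solution of \eqref{eq:FP} is a function $y\in L^2(0,T;H^1)\cap H^1(0,T;(H^1)^*)$ with $y(0)=y_0$ and
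\[
\langle y_t,\psi\rangle=-\int_\Omega(\nabla y-vy)\cdot\nabla\psi\qquad\text{for all }\psi\in H^1(\Omega)\text{ and a.e. }t.
\]
It exists, is unique, remains a density, and is bounded in this space uniformly over admissible $v$. Every equilibrium is continuous and strictly positive on $\Ob$. This follows from the H\"older and Harnack estimates in \cite[Ch.~8]{GT}, applied near the boundary after flattening and reflection.

Given an equilibrium $f$ with holding field $b$, define the \emph{defect} of $\psi\in H^1(\Omega)$ by
\begin{equation}\label{eq:D}
D(\psi)=\int_\Omega\big(Mf|\nabla\psi|-\nabla f\cdot\nabla\psi\big)=\int_\Omega f\,\big(M|\nabla\psi|-b\cdot\nabla\psi\big).
\end{equation}
The functional $D$ is continuous, nonnegative and sublinear, and
\begin{equation}\label{eq:Dzero}
D(\psi)=0\quad\Longleftrightarrow\quad b=M\frac{\nabla\psi}{|\nabla\psi|}\ \text{ a.e. on }\{\nabla\psi\ne0\}.
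\end{equation}

An \emph{eigenfunction} is a nonconstant $\phi\in C^2(\Ob)$ such that, for some $\lambda>0$,
\begin{equation}\label{eq:eig}
\Delta\phi+M|\nabla\phi|=-\lambda\phi\ \text{ in }\Omega,\qquad \partial_n\phi=0\ \text{ on }\partial\Omega.
\end{equation}
Integrating against $f$ gives $D(\phi)=-\lambda\int_\Omega f\phi$. We call $f$ \emph{exceptional} if some eigenfunction satisfies $\int_\Omega f\phi=0$, or equivalently $D(\phi)=0$.

The dual equation of our control problem is
\begin{equation}\label{eq:HJ}
u_t=\Delta u+M|\nabla u|\ \text{ in }\Omega\times(t_0,t_1),\qquad\partial_nu=0\ \text{ on }\partial\Omega\times(t_0,t_1).
\end{equation}
A \emph{dual solution} on $[t_0,t_1]$ is a solution that lies in $W^{2,1}_p(\Omega\times(t_0,t_1))$ for all $p<\infty$. For $p>d+2$, a bounded sequence in this space has a subsequence that converges uniformly together with its gradients. Dual solutions are preserved by time shifts, by adding constants and by multiplying by positive constants. They satisfy
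\begin{equation}\label{eq:id}
\int_\Omega fu(t_1)-\int_\Omega fu(t_0)=\int_{t_0}^{t_1}D(u(t))\,dt .
\end{equation}
A dual solution also solves the linear equation $u_t=\Delta u+B_u\cdot\nabla u$, where $B_u=M\nabla u/|\nabla u|$ on $\{\nabla u\neq0\}$ and $B_u=0$ elsewhere. We use the following facts. The first two are standard consequences of the maximum principle and of $L^p$ parabolic theory \cite{LSU}.

\begin{itemize}
\item[(F1)] Each $\psi\in C_c^\infty(\Omega)$ is the initial value of a dual solution on $[0,T]$, for any $T$. Along any dual solution, $\osc u(t)$ is nonincreasing.
\item[(F2)] For $0<\delta<t_1-t_0$, $p<\infty$ and $c\in\R$, dual solutions satisfy
\[
\|u-c\|_{W^{2,1}_p(\Omega\times(t_0+\delta,t_1))}\le C\|u(t_0)-c\|_2 .
\]
\item[(F3)] (\cite[Theorem 1.2]{DWZ}.) Let $\omega\subset\Omega$ be open and nonempty. If $w_t=\Delta w+B\cdot\nabla w$ in $\Omega\times(t_0,t_1)$ with $B$ measurable, $|B|\le M$ and $\partial_nw=0$, then
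\[
\|w(t_1)\|_2\le C\int_{t_0}^{t_1}\!\!\int_\omega|w|,
\]
where $C$ depends only on $\Omega$, $\omega$, $M$ and $t_1-t_0$.
\item[(F4)] If $|u_t-\Delta u|\le M|\nabla u|$ on a cylinder $\omega\times(t_0,t_1)$, where $\omega$ is a ball, then the oscillation of $u$ over the cylinder is at most $C\sup|\nabla u|$. Indeed, for a fixed $\eta\in C_c^\infty(\omega)$ with integral $1$, integration by parts gives $|\frac{d}{dt}\int u\eta|\le C\sup|\nabla u|$.
\end{itemize}

\section{CONTROLLABILITY ANALYSIS}

Throughout this section, $f$ is an equilibrium with holding field $b$. We begin with the obstruction, which does not require (H).

\begin{lemma}\label{lem:obs}
If $f$ is exceptional, there are densities $y_0$, arbitrarily close to $f$ in $L^\infty(\Omega)$, such that $f\notin\mathcal R_T(y_0)$ for all $T>0$.
\end{lemma}
\begin{proof}
Let $\phi$ be an eigenfunction with $\int_\Omega f\phi=0$. For small $\varepsilon>0$, $y_0=f(1-\varepsilon\phi)$ is a density and $\int_\Omega\phi y_0<0$. For any admissible $v$,
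\[
\frac{d}{dt}\int_\Omega\phi y=\int_\Omega(\Delta\phi+v\cdot\nabla\phi)\,y\le-\lambda\int_\Omega\phi y.
\]
Hence $\int_\Omega\phi y(T)\le e^{-\lambda T}\int_\Omega\phi y_0<0$, and $y(T)\ne f$.
\end{proof}

For the converse we need several lemmas. The first reduces reachability to an inequality.

\begin{lemma}\label{lem:dual}
Let $y_0$ be a density and $T>0$. Suppose that every dual solution on $[0,T]$ satisfies
\begin{equation}\label{eq:dual}
\int_\Omega(f-y_0)\,u(T)\le\int_0^TD(u(t))\,dt.
\end{equation}
Then $f\in\mathcal R_T(y_0)$.
\end{lemma}
\begin{proof}
In the variables $y$ and $j=vy$, equation \eqref{eq:FP} is linear, and admissibility is the closed convex constraint $|j|\le My$. The admissible pairs $(y,j)$ therefore form a bounded, closed, convex set, with $y$ in the solution space and $j$ in $L^2$. It follows that $\mathcal R_T(y_0)$ is convex and weakly compact in $L^2(\Omega)$.

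If $f\notin\mathcal R_T(y_0)$, there is $\psi\in L^2(\Omega)$ with $\int_\Omega\psi f>\sup_{g\in\mathcal R_T(y_0)}\int_\Omega\psi g$. Since $\mathcal R_T(y_0)$ is bounded, we may take $\psi\in C_c^\infty(\Omega)$. Let $u$ be the dual solution with $u(0)=\psi$, and let $y$ solve \eqref{eq:FP} with $v(t)=B_u(T-t)$. Then $\int_\Omega y(t)u(T-t)$ is constant in $t$. By \eqref{eq:dual} and \eqref{eq:id},
\[
\int_\Omega\psi\,y(T)=\int_\Omega y_0u(T)\ge\int_\Omega fu(T)-\int_0^TD(u(t))\,dt=\int_\Omega\psi f,
\]
which is a contradiction.
\end{proof}

If $|b|\le M-\varepsilon$ on a ball, then $D(u)$ controls $\nabla u$ on that ball. Without such a margin, a small defect only says that $\nabla u$ is nearly aligned with the fixed field $b$, and it puts no direct bound on $|\nabla u|$. We will show that this alignment still prevents rapid decay in time. The argument uses a Liouville theorem.

\begin{lemma}\label{lem:liou}
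Let $U(z,\theta)$ solve $U_\theta=\Delta U$ on $\R^d\times\R$, with $|\nabla U|\le e^{\xi\cdot z}$ for a unit vector $\xi$. Let $\beta:\R^d\to\R^d$ be measurable, with $|\beta|\le1$ and $\beta(z)\cdot\nabla U(z,\theta)=|\nabla U(z,\theta)|$ almost everywhere. If $\beta$ is curl-free or divergence-free in the sense of distributions, then $\nabla U\equiv0$.
\end{lemma}
\begin{proof}
This is proved in Appendix \ref{app:liou}.
\end{proof}

When (H) holds, we place the origin at a Lebesgue point of $b$ and fix $\tau_0\in(0,1]$ such that the closed ball $\{|x|^2\le\tau_0\}$ lies in $\Omega$. If $f$ is not reversible, we choose this ball inside an open set on which $f$ is $C^1$. For $0<\tau\le\tau_0$, put
\[
\rho(x,t)=t-|x|^2,\qquad \mathcal P_\tau=\{(x,t):|x|^2\le t\le\tau\}.
\]

\begin{lemma}\label{lem:harnack}
Assume (H), and let $0<\tau\le\tau_0$. There is an integer $s\ge d+2$ such that every dual solution on $[0,\tau]$ satisfies
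\begin{equation}\label{eq:harnack}
\max_{\mathcal P_\tau}\rho^s|\nabla u|\le\max_{\Ob\times[\tau/2,\tau]}|\nabla u|+s^{d+3}\int_0^\tau D(u(t))\,dt .
\end{equation}
\end{lemma}
\begin{proof}
Suppose that for every $s\ge d+2$ some dual solution $u_s$ violates \eqref{eq:harnack}. Let $(x_s,t_s)$ maximize $\rho^s|\nabla u_s|$ on $\mathcal P_\tau$, and set $\rho_s=\rho(x_s,t_s)$ and $G_s=|\nabla u_s(x_s,t_s)|$. Since $\rho\le1$, we have
\begin{equation}\label{eq:viol}
\rho_s>0,\qquad G_s>0,\qquad t_s<\tau/2,\qquad\int_0^\tau D(u_s)\,dt<s^{-d-3}\rho_s^sG_s .
\end{equation}

\emph{Rescaling.} Define $h_s>0$, $a_s$ and $\xi_s$ by
\[
h_s^{-2}=\frac{s}{\rho_s}+\frac{4s^2|x_s|^2}{\rho_s^2},\qquad a_s=\frac{sh_s^2}{\rho_s},\qquad\xi_s=\frac{2sh_sx_s}{\rho_s}.
\]
Then $a_s+|\xi_s|^2=1$ and $\rho_s^2/(5s^2)\le h_s^2\le1/s$. Set
\[
U_s(z,\theta)=\frac{u_s(x_s+h_sz,\,t_s+h_s^2\theta)-u_s(x_s,t_s)}{h_sG_s},\qquad\beta_s(z)=\frac{b(x_s+h_sz)}{M}.
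\]
A direct computation gives
\[
\rho(x_s+h_sz,\,t_s+h_s^2\theta)=\rho_s\Big(1+\frac{a_s\theta-\xi_s\cdot z-a_s|z|^2}{s}\Big).
\]
Let $E\subset\R^d\times\R$ be compact. For large $s$, this identity and $t_s<\tau/2$ show that the change of variables maps $E$ into $\mathcal P_\tau$. On $E$ we then have $\partial_\theta U_s=\Delta U_s+Mh_s|\nabla U_s|$ and, by maximality,
\[
|\nabla U_s|\le\Big(1+\frac{a_s\theta-\xi_s\cdot z-a_s|z|^2}{s}\Big)^{-s}.
\]
Also $U_s(0,0)=0$ and $|\nabla U_s(0,0)|=1$. By \eqref{eq:D} and \eqref{eq:viol},
\[
0\le\iint_E\big(|\nabla U_s|-\beta_s\cdot\nabla U_s\big)\le\frac{h_s^{-d-2}}{G_sM\min f}\int_0^\tau D(u_s)\,dt\le\frac{C\rho_s^{\,s-d-2}}{s}\le\frac Cs .
\]
By (F4) and interior $L^p$ estimates, along a subsequence $U_s\to U$ and $\nabla U_s\to\nabla U$ locally uniformly. We may also assume that $a_s\to a$, $\xi_s\to\xi$, $x_s\to\bar x$, and that $\beta_s\to\beta$ weak-$*$ in $L^\infty$ on bounded sets. The limit $U$ solves the heat equation on $\R^d\times\R$. Moreover $|\beta|\le1$, $a+|\xi|^2=1$, and
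\begin{equation}\label{eq:limit}
|\nabla U(0,0)|=1,\qquad|\nabla U|\le e^{-a\theta+\xi\cdot z+a|z|^2},\qquad\beta\cdot\nabla U=|\nabla U|\ \text{ a.e.}
\end{equation}

\emph{The case $a>0$.} Here $x_s/h_s=\xi_s/(2a_s)$ is bounded. Since $h_s\to0$ and the origin is a Lebesgue point of $b$, the field $\beta$ is constant. Thus $w=\beta\cdot\nabla U=|\nabla U|$ is a nonnegative solution of the heat equation with $w(0,0)=1$. Comparison with the heat flow of a compactly supported function below $w(\cdot,0)$ gives $w(0,\theta)\ge c\,\theta^{-d/2}$ for $\theta\ge1$, with $c>0$. This contradicts the bound $w(0,\theta)\le e^{-a\theta}$.

\emph{The case $a=0$.} Here $|\xi|=1$. If $f$ is reversible, each $\beta_s$ is a gradient, so $\beta$ is curl-free. Otherwise $f$ is $C^1$ near $\bar x$. By \eqref{eq:equil}, the fields
\[
Mf(x_s+h_sz)\beta_s(z)-(\nabla f)(x_s+h_sz)
\]
are divergence-free. They converge weak-$*$ to $Mf(\bar x)\beta-\nabla f(\bar x)$, so $\beta$ is divergence-free. In both cases Lemma \ref{lem:liou} gives $\nabla U\equiv0$, which contradicts \eqref{eq:limit}.
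\end{proof}

The observability inequality (F3) extends this local bound to the whole domain.

\begin{corollary}\label{cor:back}
Assume (H), and let $0<\tau\le\tau_0$. Every dual solution on $[0,\tau]$ satisfies
\begin{equation}\label{eq:back}
\osc u(\tau/6)\le C\Big(\osc u(\tau/4)+\int_0^\tau D(u(t))\,dt\Big).
\end{equation}
\end{corollary}
\begin{proof}
Let $A$ denote the quantity in parentheses. By (F2), started at time $\tau/4$, the right side of \eqref{eq:harnack} is at most $CA$. The function $\rho$ has a positive lower bound on the cylinder $\{|x|^2<\tau/36\}\times(\tau/16,\tau/8)$, so $|\nabla u|\le CA$ there. By (F4), $|u-c|\le CA$ on this cylinder for some constant $c$. Now (F3) gives $\|u(\tau/8)-c\|_2\le CA$, and (F2) gives \eqref{eq:back}.
\end{proof}

Estimate \eqref{eq:back} provides compactness for dual solutions with small defect. The next lemma deals with their limits.

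\begin{lemma}\label{lem:rigid}
Assume (H). Suppose that $u$ is a dual solution on $[t_0,t_1]$, where $t_0<t_1$, that $u(t_0)$ is nonconstant, and that $D(u(t))=0$ for all $t\in[t_0,t_1]$. Then $f$ is exceptional.
\end{lemma}
\begin{proof}
This is proved in Appendix \ref{app:rigid}.
\end{proof}

We can now answer Problem \ref{prob}.

\begin{theorem}\label{thm:main}
Let $f$ be an equilibrium that satisfies (H). The following are equivalent.
\begin{itemize}
\item[(a)] $f$ is globally reachable.
\item[(b)] There is $T_*>0$ such that $f\in\mathcal R_T(y_0)$ for all $T\ge T_*$ and all densities $y_0$.
\item[(c)] For every $T>0$ there is $\delta>0$ such that $f\in\mathcal R_T(y_0)$ for all densities with $\|y_0-f\|_1\le\delta$.
\item[(d)] $f$ is not exceptional, that is, $\int_\Omega f\phi\ne0$ for every eigenfunction $\phi$ of \eqref{eq:eig}.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (b) implies (a). Each of (a) and (c) implies (d), by Lemma \ref{lem:obs}. Assume (d), and let $0<\tau\le\tau_0$. We claim that there is $C_\tau>0$ such that every dual solution on $[0,\tau]$ satisfies
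\begin{equation}\label{eq:observ}
\osc u(\tau/4)\le C_\tau\int_0^\tau D(u(t))\,dt .
\end{equation}
If not, there are dual solutions $u_k$ with $\osc u_k(\tau/4)=1$ and $\int_0^\tau D(u_k)\,dt\to0$. We normalize them by $\min u_k(\tau/6)=0$. By Corollary \ref{cor:back} and (F2), they are bounded in $W^{2,1}_p(\Omega\times(\tau/5,\tau))$ for every $p$. A subsequence converges uniformly, with its gradients, to a dual solution $u$ on $[\tau/5,\tau]$. This limit has $D(u(t))\equiv0$ and $\osc u(\tau/5)\ge\osc u(\tau/4)=1$. By Lemma \ref{lem:rigid}, this contradicts (d). The claim follows.

Given $T>0$, let $\tau=\min\{T,\tau_0\}$ and $N=\lfloor T/\tau\rfloor$. Applying \eqref{eq:observ} on $N$ consecutive intervals and using (F1), we obtain $N\osc u(T)\le C_\tau\int_0^TD(u)\,dt$. Since $f-y_0$ has integral zero,
\[
\int_\Omega(f-y_0)u(T)\le\tfrac12\|f-y_0\|_1\osc u(T)\le\frac{C_\tau\|f-y_0\|_1}{2N}\int_0^TD(u(t))\,dt .
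\]
By Lemma \ref{lem:dual}, $f\in\mathcal R_T(y_0)$ whenever $\|f-y_0\|_1\le2N/C_\tau$. This proves (c). It also proves (b), because $\|f-y_0\|_1\le2$ for every density.
\end{proof}

It remains to identify the exceptional equilibria. We call $\Omega$ \emph{radial} in the following cases:
\begin{itemize}
\item $d=1$ and $\Omega=(R_0,R_1)$, where we set $r=x$;
\item $d\ge2$ and $\Omega$ is a shell $\{R_0<r<R_1\}$ or a ball $\{r<R_1\}$, where $r$ is the distance to the center. For a ball we set $R_0=0$.
\end{itemize}
For an interval $I\subset(R_0,R_1)$ and $\sigma=\pm1$, define
\[
\Lambda_\sigma(I)=\inf_{0\ne g\in C_c^\infty(I)}\frac{\int_I\big(g'^2+(d-1)r^{-2}g^2\big)\,r^{d-1}e^{\sigma Mr}\,dr}{\int_Ig^2\,r^{d-1}e^{\sigma Mr}\,dr}.
\]
Here and below, terms with the factor $d-1$ are omitted when $d=1$. By Sturm-Liouville theory, $\Lambda_\sigma(I)$ is the only $\lambda$ for which
\begin{equation}\label{eq:SL}
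g''+\Big(\frac{d-1}{r}+\sigma M\Big)g'-\frac{d-1}{r^2}\,g+\lambda g=0
\end{equation}
has a solution that is positive in $I$ and vanishes at both ends. This solution is smooth on $\overline I$ and has nonzero derivative at both ends. This includes the regular singular endpoint $r=0$ of a ball, where the exponents are $1$ and $1-d$. The number $\Lambda_\sigma(I)$ is positive and depends continuously on the endpoints that lie in $(R_0,R_1)$. It decreases strictly when $I$ is enlarged, and tends to infinity as $|I|\to0$.

A \emph{sawtooth} with $m$ pieces is a positive continuous density $f=f(r)$ on a radial domain such that
\[
(\log f)'=\sigma_jM\quad\text{on }I_j=(r_{j-1},r_j),\qquad j=1,\dots,m,
\]
where $R_0=r_0<\dots<r_m=R_1$ and the signs $\sigma_j$ alternate. It is a reversible equilibrium. We call it \emph{balanced} if the $m$ numbers $\Lambda_{\sigma_j}(I_j)$ are equal.

\begin{theorem}\label{thm:rev}
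A reversible equilibrium fails to be globally reachable if and only if $\Omega$ is radial and the equilibrium is a balanced sawtooth. On a radial domain there is exactly one balanced sawtooth for each $m\ge1$ and each $\sigma_1=\pm1$. In particular, on $(0,1)$ the equilibria that are not globally reachable are exactly those with
\[
f'/f=\pm M\sgn\sin(m\pi x),\qquad m=1,2,\dots
\]
\end{theorem}
\begin{proof}
By Theorem \ref{thm:main}, we must find the exceptional reversible equilibria. In Steps 1--3, $f$ is such an equilibrium and $\phi$ is an eigenfunction with $D(\phi)=0$. Steps 1 and 2 are needed only for $d\ge2$.

\emph{Step 1: $\phi$ depends on one variable.} Put $\ell=M^{-1}\log f$. Near an interior point where $\nabla\phi\ne0$, the function $\phi$ is smooth, and $\nabla\ell=\nabla\phi/|\nabla\phi|$ by \eqref{eq:Dzero}. So $\ell$ is smooth there, $|\nabla\ell|=1$, and locally $\phi=h(\ell)$ with $h'>0$. Equation \eqref{eq:eig} becomes
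\[
h''+h'\Delta\ell+Mh'+\lambda h=0,
\]
so $\Delta\ell$ is a function of $\ell$.

We use the theorem of Levi-Civita and Segre \cite{segre}, \cite[Ch.~3]{CR}. It states that if $|\nabla\ell|=1$ and $\Delta\ell$ is a function of $\ell$ on an open subset of $\R^d$, then the level sets of $\ell$ are locally pieces of parallel hyperplanes, concentric spheres or coaxial spherical cylinders. Thus $\phi=\Phi(r)$ on a small open set, where $r$ is one of the following:
\begin{itemize}
\item a Cartesian coordinate, in which case we set $k=1$ and $Z=\emptyset$;
\item the distance to an affine subspace $Z$ of codimension $k\in\{2,\dots,d\}$.
\end{itemize}
The profile solves
\begin{equation}\label{eq:ODE}
\Phi''+\frac{k-1}{r}\Phi'+M|\Phi'|+\lambda\Phi=0.
\end{equation}
This equation is globally Lipschitz in $(\Phi,\Phi')$, locally uniformly in $r$. So $\Phi$ extends to a nonzero solution on $\R$ if $k=1$, and on $(0,\infty)$ otherwise. At a zero of $\Phi'$ we have $\Phi''=-\lambda\Phi\ne0$, so these zeros are simple and isolated.

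The difference $w=\phi-\Phi(r)$ is $C^2$ and satisfies $|\Delta w|\le M|\nabla w|+\lambda|w|$ on the connected open set $\Omega\setminus Z$. Such a function vanishes identically if it vanishes on a nonempty open subset \cite{aronszajn}. Hence $\phi=\Phi(r)$ on $\Omega\setminus Z$.

\emph{Step 2: $\Omega$ is radial.} The Neumann condition gives $\Phi'(r)\,\partial_nr=0$ on $\partial\Omega\setminus Z$. Let $\Gamma$ be a component of $\partial\Omega$, let $R=\max_\Gamma r$, and let $\Sigma=\{r=R\}$. Since $\Gamma\not\subset Z$, the set $\Sigma$ is a connected smooth hypersurface. At a point of $\Gamma\cap\Sigma$ we have $\nabla r=\pm n$. Therefore $\Phi'(r)=0$ at nearby points of $\Gamma$, and $r=R$ at these points because the zeros of $\Phi'$ are isolated. So $\Gamma\cap\Sigma$ is open and closed in $\Gamma$, and $\Gamma\subset\Sigma$. As $\Gamma$ is a compact hypersurface without boundary, $\Gamma=\Sigma$. Thus $\Sigma$ is compact, which forces $k=d$. All components of $\partial\Omega$ are then concentric spheres, and the connected set $\Omega$ is a ball or a shell.

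\emph{Step 3: $f$ is a balanced sawtooth.} In every dimension we now have $\phi=\Phi(r)$, where $\Phi\in C^2[R_0,R_1]$ solves \eqref{eq:ODE} with $k=d$. The function $g=\Phi'$ vanishes at $R_0$ and $R_1$, and its zeros are simple. To check simplicity at the center of a ball, write
\[
g(r)=-r^{1-d}\int_0^rs^{d-1}\big(M|g|+\lambda\Phi\big)\,ds .
\]
If $\Phi(0)=0$, Gronwall's inequality gives $\Phi\equiv0$. Hence $g'(0)=-\lambda\Phi(0)/d\ne0$.

The zeros of $g$ therefore cut $(R_0,R_1)$ into finitely many intervals $I_j$, on which $g$ has alternating signs $\sigma_j$. By \eqref{eq:Dzero}, $f$ is the corresponding sawtooth. Differentiating \eqref{eq:ODE} on $I_j$ gives \eqref{eq:SL} with $\sigma=\sigma_j$. So $\Lambda_{\sigma_j}(I_j)=\lambda$ for all $j$.

\emph{Step 4: the converse.} Let $f$ be a balanced sawtooth with common value $\lambda$. Let $g_j$ be a positive solution of \eqref{eq:SL} on $I_j$, with $\sigma=\sigma_j$, that vanishes at both ends. Since the signs alternate, we can choose $c_j>0$ successively so that the function $g$, equal to $\sigma_jc_jg_j$ on $I_j$, belongs to $C^1[R_0,R_1]$. Put
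\[
\Phi=-\lambda^{-1}\Big(g'+\frac{d-1}{r}g+M|g|\Big).
\]
Then $\Phi$ is continuous, and $\Phi'=g$ by \eqref{eq:SL}. Hence $\phi=\Phi(r)$ belongs to $C^2(\Ob)$ and solves \eqref{eq:eig}. By \eqref{eq:Dzero}, $D(\phi)=0$, so $f$ is exceptional.

\emph{Step 5: counting.} Fix $m$ and $\sigma_1$. The function $\max_j\Lambda_{\sigma_j}(I_j)$ of the partition is continuous, and it tends to infinity when an interval degenerates. So it has a minimum. Among the minimizers, choose one with the fewest intervals attaining the maximum. If it were not balanced, one of these intervals would be adjacent to an interval with a smaller value. Moving their common endpoint slightly would then reduce either the maximum or the number of intervals attaining it. So a balanced partition exists.

Suppose that $(r_j)$ and $(\tilde r_j)$ are distinct balanced partitions, with values $\lambda$ and $\tilde\lambda$. Let $j$ be the first index at which they differ, say $r_j<\tilde r_j$. Let $i>j$ be the first index with $r_i\ge\tilde r_i$. Then $I_j\subsetneq\tilde I_j$ and $\tilde I_i\subsetneq I_i$. This gives both $\lambda>\tilde\lambda$ and $\tilde\lambda>\lambda$, which is impossible.

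Finally, for $d=1$ we have $\Lambda_\sigma(I)=M^2/4+\pi^2/|I|^2$. A sawtooth is then balanced exactly when its pieces have equal length.
\end{proof}

The two sequences in Theorem \ref{thm:rev} are analogous to the half-eigenvalues of Berestycki \cite{berestycki}. On a ball, each of these densities has a conical point at the center. The next result shows that a singularity is unavoidable whenever the boundary is connected, whether or not $f$ is reversible.

\begin{theorem}\label{thm:smooth}
Suppose that $d\ge2$ and that $\partial\Omega$ is connected. Then every equilibrium $f\in C^1(\Ob)$ is globally reachable.
\end{theorem}
\begin{proof}
Hypothesis (H) holds, so it suffices to rule out an eigenfunction $\phi$ with $D(\phi)=0$. Suppose that one exists. We first study the continuous function $\kappa=\partial_nf/(Mf)$ on $\partial\Omega$. If $b$ has a representative that is continuous up to the boundary near a point of $\partial\Omega$, then $\kappa=b\cdot n/M$ at that point. To see this, take $\psi=\eta\,(1-\operatorname{dist}(\cdot,\partial\Omega)/\varepsilon)^+$ in \eqref{eq:equil}, with $\eta$ smooth and supported near the point, and let $\varepsilon\to0$. By \eqref{eq:Dzero} and the Neumann condition, it follows that $\kappa=0$ at boundary points where $\nabla\phi\ne0$.

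Suppose that $\kappa\phi\ne0$ at some boundary point. Let $\Gamma$ be the component of the relatively open set $\{\kappa\ne0\}$ that contains this point. On $\Gamma$ we have $\nabla\phi=0$, so $\phi$ equals a constant $c\ne0$ there. The Hessian of $\phi$ annihilates tangent vectors on $\Gamma$, so by \eqref{eq:eig} it equals $-\lambda c\,n\otimes n$. Thus
\[
\nabla\phi\big(x-sn(x)\big)=s\lambda c\,n(x)+o(s)\qquad\text{as }s\downarrow0,\text{ uniformly for }x\in\Gamma.
\]
Hence $b$ extends continuously to $\Gamma$ with value $M\sgn(c)\,n$, and $|\kappa|=1$ on $\Gamma$. By continuity of $\kappa$, the set $\Gamma$ is closed, so $\Gamma=\partial\Omega$. We have shown that either $\kappa\phi\equiv0$ on $\partial\Omega$, or $\phi$ is constant on $\partial\Omega$.

Since $\int_\Omega f\phi=0$, we have $\min\phi<0<\max\phi$. In either case we can therefore choose $\mu\in\{\min\phi,\max\phi\}$ so that $\partial_nf=0$ on $S\cap\partial\Omega$, where $S=\{x\in\Ob:\phi=\mu\}$. This intersection may be empty. Almost everywhere on $S$ we have $\nabla\phi=0$ and $\Delta\phi=0$. As $\lambda\mu\ne0$, equation \eqref{eq:eig} gives $|S|=0$.

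There is a smooth field $X$ on $\Ob$, tangent to $\partial\Omega$, with $|X-\nabla f|<\frac12M\min f$ on $S$. To construct it, approximate $\nabla f$ uniformly by a smooth field, and cut off the normal component in a sufficiently thin collar of the boundary. For small $\delta>0$, the same inequality holds on $S_\delta=\{|\phi-\mu|<\delta\}$.

Let $\psi=(\delta-|\phi-\mu|)^+$. Since $\mu$ is an extreme value, $\nabla\psi=\pm\mathbf 1_{S_\delta}\nabla\phi$ with a fixed sign. Hence $D(\psi)=0$ or $D(-\psi)=0$, that is, $M\int_\Omega f|\nabla\psi|=|\int_\Omega\nabla f\cdot\nabla\psi|$. Consequently,
\[
\tfrac12M\min f\,\|\nabla\psi\|_1\le\Big|\int_\Omega X\cdot\nabla\psi\Big|=\Big|\int_\Omega\psi\,\nabla\cdot X\Big|\le C\|\psi\|_1\le C|S_\delta|^{1/d}\|\nabla\psi\|_1 .
\]
The last step uses H\"older's inequality and the Sobolev-Poincar\'e inequality for functions that vanish on at least half of $\Omega$. Since $\psi$ is nonconstant and $|S_\delta|\to0$ as $\delta\to0$, this is a contradiction.
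\end{proof}

\begin{remark}
Connectedness of the boundary cannot be dropped from Theorem \ref{thm:smooth}. On a shell, the smooth density proportional to $e^{Mr}$ is a balanced sawtooth with one piece.
\end{remark}

\begin{remark}
Reversibility cannot be dropped from Theorem \ref{thm:rev}. Let $\Omega$ be any domain on which the Neumann Laplacian has a simple eigenvalue $\mu>0$. Let $\phi_0$ be a corresponding mode with $\|\phi_0\|_2=1$, and let $\Pi$ be the $L^2$ projection onto $\phi_0^\perp$. For $w$ in the closed unit ball of $H^1(\Omega)\cap\phi_0^\perp$, put $\phi=\phi_0+w$ and $\lambda=\mu-M\int_\Omega\phi_0|\nabla\phi|$. For small $M$, we have $\lambda>0$ and the map
\[
w\mapsto(\Delta+\mu)^{-1}\big((\mu-\lambda)w-M\,\Pi|\nabla\phi|\big)
\]
is a contraction of this ball. Its fixed point gives an eigenfunction $\phi$ of \eqref{eq:eig}. Like every bounded field, $B_\phi$ has a stationary density \cite{DV}, and this density is exceptional by \eqref{eq:Dzero}. If $\Omega$ is not radial, Theorem \ref{thm:rev} shows that it is not reversible.
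\end{remark}

\section{CONCLUSION}

For equilibria that are reversible or are $C^1$ on some open set, the speed that holds a diffusing swarm in place also suffices to bring it there exactly, unless a single nonlinear eigenfunction prevents this. On smooth domains, a reversible target is obstructed only if it is a balanced sawtooth on an interval, a ball or a shell. A target in $C^1(\Ob)$ is never obstructed if the boundary is connected. We have not decided whether the criterion remains sufficient for irreversible equilibria that are $C^1$ on no open set. It would also be useful to estimate the control time for targets near an exceptional one, and to realize the controls by feedback.

\section{APPENDIX}

\subsection{Proof of Lemma \ref{lem:liou}}\label{app:liou}

\begin{proof}
After a rotation, $\xi=e_1$. Write $z=(z_1,z')$, and use primes for the last $d-1$ components. The bounded vector field $F=e^{-z_1}\nabla U$ solves $F_\theta=\Delta F+2\partial_1F+F$. Hence $\tilde F(z,\theta)=F(z-2\theta e_1,\theta)$ is a bounded solution of $\tilde F_\theta=\Delta\tilde F+\tilde F$ on $\R^d\times\R$. Its Fourier transform, in variables $(k,\omega)$, is supported in $\{i\omega=1-|k|^2\}\subset\{\omega=0\}$. So for each test function $\eta(z)$, the function $\theta\mapsto\int\tilde F\eta\,dz$ is a bounded polynomial, and thus a constant. It follows that
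\[
\nabla U(z,\theta)=e^{z_1}Q(z+2\theta e_1),\qquad\Delta Q+Q=0,\qquad|Q|\le1 .
\]

Suppose that $Q\not\equiv0$. Being real analytic, $Q$ is nonzero almost everywhere. The hypothesis on $\beta$ gives $\beta(z)=(Q/|Q|)(z+2\theta e_1)$ for almost every $(z,\theta)$. Therefore $\beta$ depends only on $z'$, and
\begin{equation}\label{eq:Q}
Q(z)=|Q(z)|\,\beta(z')\qquad\text{a.e.}
\end{equation}

Since $|\nabla U|\le e^{z_1}$, the function $U(z,0)$ has a limit as $z_1\to-\infty$, and this limit does not depend on $z'$. After subtracting it, we have $U(z,0)=e^{z_1}P(z)$, where
\[
P(z)=\int_0^\infty e^{-s}Q_1(z-se_1)\,ds .
\]
Thus $P$ is bounded, $\Delta P+P=0$, and $Q=\nabla P+Pe_1$. In particular $P\not\equiv0$. By \eqref{eq:Q}, $|P|=\sigma P$ almost everywhere, where $\sigma=\sgn\beta_1(z')$.

For $0<\varepsilon\le1$, put $\chi=e^{-\varepsilon|z|}$ and $J(w)=\int_{\R^d}\chi|w|$. Note that $|\nabla\chi|\le\varepsilon\chi$. Every solution of $\Delta w+w=0$ obeys the interior estimate $|\nabla w(z)|\le C\int_{|\zeta-z|<1}|w(\zeta)|\,d\zeta$. So bounded solutions have bounded derivatives, and they satisfy
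\begin{equation}\label{eq:J}
J(\nabla w)\le CJ(w),
\end{equation}
where, from now on, $C$ depends only on $d$. In particular $J(Q)\le CJ(P)$.

\emph{Curl-free case.} We have $\partial_j\beta_1=\partial_1\beta_j=0$ for all $j$, so $\sigma$ is constant. Then
\[
J(P)=-\sigma\int\chi\,\Delta P\le\varepsilon J(\nabla P)\le C\varepsilon J(P).
\]

\emph{Divergence-free case.} Since $\partial_1\beta_1=0$, we have $\nabla'\cdot\beta'=0$. Also $\nabla'P=|Q|\beta'$. Testing with $\chi P$ gives
\[
\int\chi|Q||\beta'|^2=\int\chi\,\beta'\cdot\nabla'P=-\int P\,\beta'\cdot\nabla'\chi\le\varepsilon J(P).
\]
By the Cauchy-Schwarz inequality, $J(\nabla'P)\le(\varepsilon J(P)J(Q))^{1/2}\le C\sqrt\varepsilon\,J(P)$. We now integrate by parts in $z_1$, on which $\sigma$ does not depend, and apply \eqref{eq:J} to the components of $\nabla'P$:
\[
J(P)=-\int\chi\sigma\,(\partial_1^2P+\Delta'P)\le\varepsilon J(\partial_1P)+CJ(\nabla'P)\le C\sqrt\varepsilon\,J(P).
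\]

In both cases $0<J(P)<\infty$, so a small $\varepsilon$ gives a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}

\begin{proof}
We may take $t_0=0$. Let $L=\Delta+b\cdot\nabla$, with domain $\{\psi\in W^{2,p}(\Omega):\partial_n\psi=0\}$, where $d<p<\infty$. It generates an analytic semigroup on $L^p(\Omega)$, because it is a lower-order perturbation of the Neumann Laplacian \cite{lunardi}. Its domain embeds compactly in $C^1(\Ob)$. By \eqref{eq:equil}, the semigroup preserves $\int_\Omega f\psi$.

Since $D(u(t))=0$, we have $M|\nabla u|=b\cdot\nabla u$, so $u(t)=e^{tL}u(0)$ on $[0,t_1]$. We extend $u$ to all $t\ge0$ by this formula. For each $x\in\Ob$, the map $t\mapsto\nabla u(x,t)$ is then real analytic on $(0,\infty)$.

\emph{Step 1: the defect vanishes for all $t\ge0$.} The field $V(x)=\int_0^{t_1}\nabla u(x,t)\,dt$ is continuous on $\Ob$. By \eqref{eq:Dzero}, $b=MV/|V|$ almost everywhere on $\{V\ne0\}$, and
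\[
|V(x)|=\int_0^{t_1}|\nabla u(x,t)|\,dt .
\]
This identity holds for almost every $x$, and hence for all $x$ by continuity. If $V(x)=0$, then $\nabla u(x,t)=0$ on $[0,t_1]$, and for all $t$ by analyticity. We set $q(x,t)=0$ at such points. If $V(x)\ne0$, equality in the triangle inequality and analyticity give
\[
\nabla u(x,t)=q(x,t)\frac{V(x)}{|V(x)|}\quad\text{for all }t\ge0,\qquad q(x,t)\ge0\quad\text{for }t\le t_1 .
\]
Since $|q|=|\nabla u|$, the function $q$ is continuous on $\Ob\times[0,\infty)$. Also $b\cdot\nabla u=Mq$ almost everywhere. We must show that $q\ge0$.

On the relatively open set $O=\{q<0\}$ we have $u_t=\Delta u-M|\nabla u|$ and $\nabla u\ne0$. By Schauder theory, $u$ is smooth in $O$, up to the lateral boundary. Let $w=|\nabla u|=-q$ on $O$. Differentiating the equation, and differentiating the Neumann condition tangentially, we find that in $O$
\[
w_t\le\Delta w+M|\nabla w|,\qquad\partial_nw\le k_0w\ \text{ at points of }\partial\Omega,
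\]
where $k_0$ bounds the principal curvatures of $\partial\Omega$. Choose a positive $\zeta\in C^\infty(\Ob)$ with $\partial_n\zeta>k_0\zeta$ on $\partial\Omega$. Then choose $\gamma$ with $\gamma\zeta>\Delta\zeta+M|\nabla\zeta|$ on $\Ob$.

If $O\neq\emptyset$, then for large $T$ the function $-qe^{-\gamma t}/\zeta$ has a positive maximum on $\Ob\times[0,T]$. It is attained at a point of $O$, so at a time $t>t_1$. If this point is on the lateral boundary, then $\partial_nw\ge w\,\partial_n\zeta/\zeta>k_0w$. Otherwise
\[
w_t\ge\gamma w>\frac{w}{\zeta}\big(\Delta\zeta+M|\nabla\zeta|\big)\ge\Delta w+M|\nabla w| .
\]
Both are impossible. So $q\ge0$, the extension $u$ is a dual solution on every interval $[0,T]$, and $D(u(t))=0$ for all $t\ge0$.

\emph{Step 2: the decay is at most exponential.} If $u(t)$ were constant at some time, it would be constant at all later times. Analyticity would then give $\nabla u\equiv0$. Hence $\osc u(t)>0$ for all $t$. Corollary \ref{cor:back}, applied to time shifts of $u$, gives $\osc u(t+\tau_0/6)\le C\osc u(t+\tau_0/4)$ for all $t\ge0$. By iteration and (F1), there are $c,\alpha>0$ with
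\begin{equation}\label{eq:lower}
\osc u(t)\ge ce^{-\alpha t}\qquad\text{for all }t\ge0 .
\end{equation}

\emph{Step 3: extraction of an eigenfunction.} Define
\[
\mathcal K=\Big\{\psi\in C^1(\Ob):\ \int_\Omega f\psi=0,\ \ D(e^{tL}\psi)=0\text{ for all }t\ge0\Big\}.
\]
This is a closed convex cone, because $D$ is continuous, nonnegative and sublinear. Moreover $\mathcal K\cap(-\mathcal K)=\{0\}$, because $D(\psi)+D(-\psi)=2M\int_\Omega f|\nabla\psi|$. Let $Y$ be the closure of $\mathcal K-\mathcal K$ in $C^1(\Ob)$. The operator $e^L$ maps $\mathcal K$ into itself and is compact on $Y$. By Step 1, $u(0)-\int_\Omega fu(0)\in\mathcal K$. By \eqref{eq:lower}, the spectral radius of $e^L$ on $Y$ is therefore positive. Write it as $e^{-\lambda}$ with $\lambda\in\R$.

We use the Krein-Rutman theorem \cite[Theorem 19.2]{deimling}. It states that if a compact operator preserves a closed pointed convex cone with dense span and has positive spectral radius, then that radius is an eigenvalue with an eigenvector in the cone. So there is $\psi\in\mathcal K\setminus\{0\}$ with $e^L\psi=e^{-\lambda}\psi$. In particular $\psi$ lies in the domain of $L$. Put
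\[
\phi=\int_0^1e^{\lambda t}e^{tL}\psi\,dt\in\mathcal K .
\]
Then $(L+\lambda)\phi=e^\lambda e^L\psi-\psi=0$. The function $\phi$ is nonconstant, since
\[
\int_\Omega b\cdot\nabla\phi=M\int_0^1e^{\lambda t}\|\nabla e^{tL}\psi\|_1\,dt>0 .
\]
Multiplying $L\phi=-\lambda\phi$ by $f\phi$ and using \eqref{eq:equil} with the test function $\phi^2/2$, we obtain $\lambda\int_\Omega f\phi^2=\int_\Omega f|\nabla\phi|^2$. Hence $\lambda>0$. Finally, $D(\phi)=0$ gives $b\cdot\nabla\phi=M|\nabla\phi|$, so $\phi$ solves \eqref{eq:eig}. Since $|\nabla\phi|$ is H\"older continuous, Schauder theory gives $\phi\in C^2(\Ob)$. Thus $f$ is exceptional.
\end{proof}

\end{document}
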